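# The Price of Augmenting Distributions in the Embedding Space for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier exposure teaches a classifier to be uncertain on auxiliary out-of-distribution (OOD) data. Distributional-Augmented OOD Learning (DAL; Wang et al., 2023) strengthens it by training against a Wasserstein ball around those data. Its theory places the ball in the input space, whereas its algorithm places it in an $\ell_1$ embedding under a linear head. We ask what this move costs, even when the embedding is chosen optimally. The right input-space benchmark also lets the in-distribution (ID) data shift. With $C$ classes, staying within a factor $K$ of its optimal risk requires shrinking the radius by $\Theta(C^{1/(2K)})$ in the worst case, for every $K\ge1+1/\log C$. For the $\ell_p$ cost, the exponent is $1/(K\max\{p,2\})$. At $K=1$, the outlier term raises the price to $\Theta(C)$ for every $p$. On data supported on $N$ inputs, and in the first range of $K$, the $\ell_1$ price falls to $\Theta(1+(\log N)/K)$, while the $\ell_2$ price remains polynomial in $N$ for fixed $K$.

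## 1 Introduction

A deployed classifier meets inputs that belong to none of its classes. Outlier exposure (Hendrycks et al., 2019) prepares for them by pushing predictions on auxiliary outliers towards the uniform distribution. Since real outliers differ from auxiliary ones, Wang et al. (2023) proposed DAL, which minimizes the worst outlier loss over a Wasserstein ball.

Searching this ball in the input space is difficult. DAL therefore perturbs the last-layer features and measures perturbations in the $\ell_1$ norm. Its authors list this substitution among their limitations. They also observe that large radii can make training fail, and that the $\ell_1$ and $\ell_2$ norms perform similarly.

If the feature extractor is 1-Lipschitz, a guarantee in the embedding space implies one in the input space. We study the converse question: *how much of the achievable input-space robustness can an embedding-space ball certify?* The extractor may be any 1-Lipschitz map, of any width, so the losses we find cannot be removed by a better architecture. To our knowledge, the trade-off between radius and risk has not been determined before, in OOD detection or elsewhere. Our contributions are as follows.

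- We determine this trade-off up to constants for every $\ell_p$ cost, except for a narrow window when $p<2$ (Theorem 1). The upper bound is an explicit conversion of predictors, Algorithm 1. It makes the logits sparse without increasing the outlier loss.
- We identify two separate obstructions. The geometry of $\ell_p$ can make the embedding objective collapse to the uniform predictor at a tiny radius (Theorem 2). The outlier term creates a larger obstruction near $K=1$, which no norm avoids (Theorem 3).
- We show that the $\ell_1$ and $\ell_2$ prices are exponentially far apart on finite samples (Theorem 4). This supports the cost chosen in DAL.

Appendix A discusses earlier work and the origin of our tools. Appendix B collects the notation.

## 2 Outlier Exposure

An *instance* consists of a compact metric space $(\mathcal X,c)$, an ID distribution $D_{\rm I}$ on $\mathcal X\times[C]$ with $C\ge2$, an auxiliary OOD distribution $D_{\rm A}$ on $\mathcal X$, and a weight $\alpha>0$. Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

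**Losses.** For logits $\mathbf z\in\mathbb R^C$, let $\operatorname{lse}(\mathbf z)=\log\sum_ye^{z_y}$ and
$$\ell(\mathbf z,y)=\operatorname{lse}(\mathbf z)-z_y,\qquad \ell_{\rm OE}(\mathbf z)=\operatorname{lse}(\mathbf z)-\frac1C\sum_yz_y-\log C.$$
These are the cross-entropy and $\mathrm{KL}(\text{uniform}\,\|\,\operatorname{softmax}\mathbf z)$. Both are nonnegative, 2-Lipschitz in $\|\cdot\|_\infty$, and unchanged when a constant is added to all logits.

**Embedding-Space Risk.** Fix $p\in[1,\infty]$, with conjugate exponent $p'$. A model consists of a 1-Lipschitz extractor $\mathbf e:\mathcal X\to(\mathbb R^d,\|\cdot\|_p)$ and a head $\mathbf h(\mathbf v)_y=\langle\mathbf w_y,\mathbf v\rangle+b_y$. Its DAL risk is
$$R_p(\mathbf e,\mathbf h;\rho)=\mathbb E_{D_{\rm I}}\ell(\mathbf h(\mathbf e(x)),y)+\alpha\sup_{\mathrm W(Q,\mathbf e_\#D_{\rm A})\le\rho}\mathbb E_{\mathbf v\sim Q}\,\ell_{\rm OE}(\mathbf h(\mathbf v)),$$
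where $\mathrm W$ is the Wasserstein-1 distance on $(\mathbb R^d,\|\cdot\|_p)$. Let $V_p(\rho)$ be the infimum over $d$, $\mathbf e$ and $\mathbf h$.

**Input-Space Risk.** For continuous $\mathbf f:\mathcal X\to\mathbb R^C$, let
$$R_{\rm in}(\mathbf f;\rho)=\sup_{\substack{(X,Y)\sim D_{\rm I}\\ \mathbb Ec(X,X')\le\alpha\rho}}\mathbb E\,\ell(\mathbf f(X'),Y)+\alpha\sup_{\substack{X\sim D_{\rm A}\\ \mathbb Ec(X,X')\le\rho}}\mathbb E\,\ell_{\rm OE}(\mathbf f(X')),$$
with suprema over couplings. Put $V_{\rm in}(\rho)=\inf_{\mathbf f}R_{\rm in}(\mathbf f;\rho)$. This is the input-space objective of DAL with an additional ball around the ID data. Section 3 explains why that ball is needed.

**Problem 1 (Price of the Embedding).** For $K\ge1$, determine the infimum $\Lambda_p(C,K)$ of all $\Lambda\ge1$ such that
$$V_p(\rho/\Lambda)\le K\,V_{\rm in}(\rho)$$
for every instance with $C$ classes and every $\rho>0$.

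## 3 Motivation

Let $\bar{\mathbf w}$ be the mean of the $\mathbf w_y$, and put $P(\mathbf h)=\max_y\|\mathbf w_y-\bar{\mathbf w}\|_{p'}$. The identity below is a special case of a known formula for convex losses (Mohajerin Esfahani and Kuhn, 2018).

**Lemma 1.** *For $\mathbf f=\mathbf h\circ\mathbf e$,*
$$R_p(\mathbf e,\mathbf h;\rho)=\mathbb E_{D_{\rm I}}\ell(\mathbf f(x),y)+\alpha\,\mathbb E_{D_{\rm A}}\ell_{\rm OE}(\mathbf f(x))+\alpha\rho P(\mathbf h)\ \ge\ R_{\rm in}(\mathbf f;\rho/3).$$

**Normalizing the Extractor.** Enlarging the features and shrinking the weights leaves all predictions unchanged and sends $P(\mathbf h)$ to zero. The radius therefore has no meaning until the extractor is normalized. The Lipschitz condition is the normalization under which input balls map into embedding balls of the same radius.

**Shifting the ID Data.** Lemma 1 gives $V_{\rm in}(\rho/3)\le V_p(\rho)$. Thus perturbing outlier features also enforces robustness on the ID data, because both tasks share one head.

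Without the ID ball, no finite price exists. Take two equally likely ID points with opposite labels at distance $\varepsilon$, and one outlier at distance $1/\varepsilon$ from both. Use margin $\log(1/\varepsilon)$ on the ID points and zero logits on the outlier. The input-space risk without the ID ball then tends to zero with $\varepsilon$. Yet $V_p(\rho')=\log2$ whenever $\alpha\rho'\ge\varepsilon/2$, by Lemma 7.

## 4 Comparison Framework

### 4.1 Theoretical Supports

Throughout, let
$$q=\max\{p,2\},\qquad K_0=1+\frac1{\log C},\qquad B=\min\Big\{C,\ \max\Big\{1,\frac1{(K-1)\log C}\Big\}\Big\}.$$
Thus $B=C$ at $K=1$, and $B=1$ for $K\ge K_0$. All proofs are in Appendix C.

**Theorem 1 (Price of the Embedding).** *For all $C\ge2$, $K\ge1$ and $p\in[1,\infty]$,*
$$\Lambda_p(C,K)\le1000\;C^{1/(Kq)}B^{1-1/q}.$$
*If $p\ge2$, or $K=1$, or $K\ge K_0$, this bound is tight up to a constant depending only on $q$. In the remaining case, $\Lambda_p(C,K)\gtrsim\max\{\sqrt C,B\}$.*

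| Cost | Price at $K=1$ | Price for $K\ge K_0$ |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $\Theta(C)$ | $\Theta(C^{1/(2K)})$ |
| $\ell_p$, $2<p<\infty$ | $\Theta(C)$ | $\Theta_p(C^{1/(pK)})$ |
| $\ell_\infty$ | $\Theta(C)$ | $\Theta(1)$ |

For the cost used in DAL, a relative slack of $1/\log C$ in the risk lowers the price from order $C$ to order $\sqrt C$. Doubling the risk lowers it to order $C^{1/4}$. For the $\ell_\infty$ cost, the two objectives are nearly equivalent:
$$V_{\rm in}(\rho/3)\le V_\infty(\rho)\le K_0\,V_{\rm in}(1000\rho).$$

### 4.2 Proposed Algorithm

**Filling.** For $\mathbf a\in\mathbb R^C$ with $\sum_ye^{a_y}\le1$, define
$$\tau(\mathbf a)=\log\min_{\emptyset\ne F\subseteq[C]}\frac{1-\sum_{y\notin F}e^{a_y}}{|F|},\qquad \operatorname{Fill}(\mathbf a)_y=\max\{a_y,\tau(\mathbf a)\}.\tag{1}$$
Then $\tau(\mathbf a)$ is the largest $t$ with $\sum_ye^{\max\{a_y,t\}}\le1$. Hence $\operatorname{Fill}(\mathbf a)$ is a vector of log-probabilities. Call $y$ *active* if $a_y>\tau(\mathbf a)$ and *floored* otherwise. At least one coordinate is floored.

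**Sparsification.** For $K>1$, define
$$S_K(\mathbf z)=\big(\mathbf a-\tau(\mathbf a)\mathbf 1\big)_+,\qquad\text{where }\mathbf a=K\log\operatorname{softmax}\mathbf z.$$
This raises each probability to the power $K$ and gives the released mass to the least likely classes. The cross-entropy grows by a factor of at most $K$, and the outlier loss does not grow. At most $2C^{1/K}$ logits remain nonzero, which accounts for the exponent in Theorem 1.

> **Algorithm 1: From the input space to the embedding space**
>
> **Input:** a predictor $\mathbf f$, a radius $\rho$, and a factor $K\ge1$.
>
> 1. Replace the losses of $\mathbf f$ by nearly optimal Lipschitz majorants $\phi_y$ and $\psi$ (Lemma 2).
> 2. Put $K_1=\min\{K,K_0\}$ and $z_y(x)=\max\{-K_1\phi_y(x),t(x)\}$, with the floor $t$ of Lemma 4.
> 3. If $K>K_0$, replace $\mathbf z$ by $S_{K/K_0}(\mathbf z)$.
> 4. Factor $\mathbf z=\mathbf h\circ\mathbf e$ (Lemma 6).
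>
> **Output:** the extractor $\mathbf e$ and the head $\mathbf h$.

## 5 Hard Instances

### 5.1 Early Collapse

The first obstruction affects detection as well as risk. It occurs when the input cost is $\ell_1$, as in DAL.

**Theorem 2 (Collapse).** *Let $1\le k<C$, $\alpha>0$ and $\rho=1/(8\alpha)$. There is an instance with $\mathcal X\subset\ell_1^{O(C^2)}$, and a predictor $\mathbf f$, with the following properties.*

1. *$R_{\rm in}(\mathbf f;\rho)<\log k+4$.*
2. *If $\log(C/k)>12$, some threshold on the maximum softmax probability of $\mathbf f$ accepts at least 95% of the ID data. It accepts at most a fraction $2\rho/(\log(C/k)-12)$ of any distribution within Wasserstein distance $\rho$ of $D_{\rm A}$.*
3. *For $p<\infty$ and $\rho'\ge32q\,k^{-1/q}\rho$, we have $V_p(\rho')=\log C$, and every minimizer predicts the uniform distribution everywhere.*

Take $k=p=\alpha=1$. The input-space predictor has a vanishing false positive rate throughout the ball as $C$ grows. The embedding objective returns chance-level detection at a radius smaller by a factor of order $\sqrt C$.

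### 5.2 The Outlier Barrier

**Theorem 3 (Outlier Barrier).** *If $B\ge44$, a finite instance with $\alpha=1$ shows that $\Lambda_p(C,K)\gtrsim B$. This bound holds for every norm on the embedding space. For $p\ge2$, the same instance gives $\Lambda_p(C,K)\gtrsim C^{1/p}B^{1-1/p}$.*

In this instance, suppressing a few absent classes changes the relevant losses very little. However, their logits must return to the common level at a nearby outlier, and the head pays for the whole change.

### 5.3 Finite Samples

Let $\Lambda_p(C,K;N)$ be the price when $D_{\rm I}$ and $D_{\rm A}$ together involve at most $N\ge2$ distinct inputs. The extractor must still be 1-Lipschitz on all of $\mathcal X$.

**Theorem 4 (Separation of $\ell_1$ and $\ell_2$).** *For $K\ge K_0$, we have $\Lambda_1(C,K;N)\lesssim1+(\log N)/K$. For even $C$ and $N=C+1$,*
$$\Lambda_1(C,K;N)\gtrsim1+\frac{\log N}K,\qquad \Lambda_2(C,K;N)\gtrsim\frac{N^{1/(2K)}}{\log N}.$$

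## 6 Conclusion

Moving the Wasserstein ball to the embedding space has a price that no extractor can remove. For the $\ell_1$ cost and any fixed tolerance in risk, that price is a power of the number of classes, and we have found its exponent. Once a small slack is allowed, the $\ell_\infty$ cost has constant price, and the $\ell_1$ cost has logarithmic price on finite samples.

## References

- N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- L. Béthune, T. Boissin, M. Serrurier, F. Mamalet, C. Friedrich and A. González-Sanz. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. arXiv:2104.05097, 2021.
- J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.
- J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 1986.
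- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- Z. Cranko, S. Kornblith, Z. Shi and R. Nock. Lipschitz networks and distributional robustness. arXiv:1809.01129, 2018.
- M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen and K. Talwar. Vertex sparsifiers: new results from old techniques. arXiv:1006.4586, 2010.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.
- C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.
- D. Hendrycks, M. Mazeika and T. Dietterich. Deep anomaly detection with outlier exposure. *ICLR*, 2019.
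- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. arXiv:1505.08010, 2015.
- A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.
- A. Mehra, B. Kailkhura, P.-Y. Chen and J. Hamm. On certifying and improving generalization to unseen domains. arXiv:2206.12364, 2022.
- P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.
- E. Stefansson, D. Vävinggren and A. H. Ribeiro. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449, 2026.
- Q. Wang, Z. Fang, Y. Zhang, F. Liu, Y. Li and B. Han. Learning to augment distributions for out-of-distribution detection. *NeurIPS*, 2023.
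- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## Appendix A. Related Works

**Robustness in Feature Spaces.** Mehra et al. (2022) certify models in the representation space and compare this numerically with input-space certification. Cranko et al. (2018) bound robust risks by Lipschitz penalties, which is the direction of Lemma 1. Béthune et al. (2021) show that a Lipschitz constraint does not restrict decision boundaries. Our bounds instead concern the magnitude of the logits, which determines the losses. García Trillos and García Trillos (2025) characterize optimal robust predictors in the input space. Collapse at large radii is known for linear regression; see Stefansson et al. (2026). Theorem 2 measures how early it can occur when the features are also optimized.

**Sparse Softmax Maps.** Thresholding at a normalizing level appears in sparsemax (Martins and Astudillo, 2016). Epasto et al. (2020) obtain optimal trade-offs between approximating the maximum and the smoothness of the output probabilities. Our map $S_K$ controls the smoothness of logits, the log-loss of every label, and the outlier loss together.

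**Metric Geometry.** Lemma 8 is the classical Orlicz (cotype) inequality with limited independence. Yang et al. (2020) used cotype to limit randomized smoothing. Averaging over fibres of a group quotient follows Bourgain (1986) and Khot and Naor (2006). Embedding transportation costs through random trees goes back to Charikar (2002), and the expander argument to Linial et al. (1995).

## Appendix B. Notations

| Notation | Description |
|---|---|
| $\mathbf e,\ \mathbf h,\ P(\mathbf h)$ | extractor, head, and largest dual norm of a centered weight vector |
| $V_{\rm in},\ V_p$ | optimal input-space and embedding-space risks |
| $K,\ \Lambda_p$ | factors lost in risk and in radius |
| $q,\ K_0,\ B$ | parameters defined in Section 4.1 |
| $\tau,\ \operatorname{Fill},\ S_K$ | floor, filling map, and sparsification map |

Centering the logits changes neither the losses nor $P$. When analyzing a given head, we therefore assume $\sum_y\mathbf w_y=0$ and $\sum_yb_y=0$.

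## Appendix C. Proofs of Theorems

### C.1 Proof of Lemma 1

For a centered head, $\ell_{\rm OE}(\mathbf h(\mathbf v))=\operatorname{lse}(\mathbf h(\mathbf v))-\log C$ is $P$-Lipschitz. Hence the supremum exceeds the nominal outlier loss by at most $\rho P$.

For the reverse inequality, choose $y$ and a unit vector $\mathbf v_0$ with $\langle\mathbf w_y,\mathbf v_0\rangle=P$. Translate a fraction $\varepsilon$ of $\mathbf e_\#D_{\rm A}$ by $(\rho/\varepsilon)\mathbf v_0$. Since $\operatorname{lse}(\mathbf z)\ge z_y$, the translated part has loss at least $\rho P/\varepsilon-O(1)$. Letting $\varepsilon\to0$ proves the identity.

On $\mathcal X$, the ID loss is $2P$-Lipschitz and the outlier loss is $P$-Lipschitz. So $R_{\rm in}(\mathbf f;\rho/3)$ exceeds the nominal risk by at most $\alpha\rho P$. ∎

### C.2 Proof of Theorem 1

**Upper bound.** Put $\Phi=C^{1/(Kq)}B^{1-1/q}$. Fix $\mathbf f$ and $\varepsilon>0$, and take $\gamma,\phi_y,\psi$ from Lemma 2. We claim that Algorithm 1 produces logits with
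$$\ell(\mathbf z(x),y)\le K\phi_y(x),\qquad \ell_{\rm OE}(\mathbf z(x))\le\psi(x),\qquad \|\mathbf z(x)-\mathbf z(x')\|_q\le250K\gamma\Phi\,c(x,x').$$

*Case 1: $K\le K_0$.* Apply Lemma 4 with $r=q$, and use $C^{1-1/K}\le e$.

*Case 2: $K>K_0$.* Lemma 4, with factor $K_0$ and $r=\infty$, gives logits that are $50K_0\gamma$-Lipschitz in $\ell_\infty$. Apply Lemma 5 with factor $K/K_0$. The loss bounds follow. Since $C^{K_0/K}\le eC^{1/K}$, the Lipschitz constant in $\ell_q$ is at most
$$100K\gamma\,(2eC^{1/K})^{1/q}\le250K\gamma\Phi.$$

Lemma 6 now gives a model with $P\le1000K\gamma\Phi$. By Lemmas 1 and 2,
$$V_p\Big(\frac\rho{1000\Phi}\Big)\le K\,\mathbb E_{D_{\rm I}}\phi_y(x)+\alpha\,\mathbb E_{D_{\rm A}}\psi+K\alpha\rho\gamma\le K\big(R_{\rm in}(\mathbf f;\rho)+\varepsilon\big).$$
Take the infimum over $\mathbf f$ and $\varepsilon$.

**Lower bound.** Let $p<\infty$ and $k=e^{-4}C^{1/K}$. If $k\ge1$, Theorem 2 gives
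$$KV_{\rm in}(\rho)<\log C=V_p(\rho')\qquad\text{for all }\rho'\ge32qk^{-1/q}\rho.$$
Hence
$$\Lambda_p(C,K)\ge\frac{C^{1/(Kq)}}{32e^2q}.\tag{2}$$
If $k<1$, then (2) follows from $\Lambda_p\ge1$.

When $B<44$, all the claimed lower bounds follow from (2), or from $\Lambda_\infty\ge1$. When $B\ge44$, Theorem 3 settles $p\ge2$. It also settles $K=1$, where $B=\Phi=C$. For $p<2$ and $1<K<K_0$, combine Theorem 3 with (2) and $C^{1/K}\ge C/e$. ∎

### C.3 Proof of Theorem 2

**The space.** There is a multiset $\Sigma$ of $n=O(C^2)$ vectors in $\{\pm1\}^C$ such that a uniform element has unbiased, 4-wise independent coordinates (Alon et al., 1986). Its covariance is the identity, so $\Sigma$ spans $\mathbb R^C$.

Let $R=2\log(C/k)$ and $\mathbb T=\mathbb R/2R\mathbb Z$. Write $|t|$ for the distance to zero in $\mathbb T$. Identify $\mathbb T$, by arc length, with the boundary of an axis-parallel square of side $R/2$ in $\ell_1^2$. Then $\mathcal X=\mathbb T^\Sigma$ is a subset of $\ell_1^{2n}$, and
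$$\tfrac12\sum_\sigma|x_\sigma-x'_\sigma|\le c(x,x')\le\sum_\sigma|x_\sigma-x'_\sigma|.\tag{3}$$
The map $\Pi(x)=\sum_\sigma x_\sigma\sigma$ is a surjective homomorphism from $\mathcal X$ to $\mathbb T^C$.

**The distributions.** On $[0,R]$, take the densities
$$\nu_0(t)=\frac{e^{t/2}}{2(C/k-1)},\qquad\nu_1(t)=\frac{e^{-t/2}}{2(1-k/C)}.$$
Draw $Y$ uniformly. Given $Y$, independently draw $T_Y\sim\nu_1$ and $T_i\sim\nu_0$ for $i\ne Y$. Draw $X$ from the translate of Haar measure on the fibre $\Pi^{-1}(\mathbf T)$. This defines $D_{\rm I}$. Let $D_{\rm A}$ be the point mass at zero.

**Part 1.** Put $f_y(x)=-|\Pi(x)_y|$. Then $\mathbf f(X)=-\mathbf T$ and $\mathbf f(0)=0$. By (3), $\mathbf f$ is 2-Lipschitz into $\ell_\infty$, so both losses are 4-Lipschitz. We have $\mathbb ET_Y\le2$ and $\int e^{-t}\nu_0(t)\,dt=k/C$. Jensen's inequality gives
$$R_{\rm in}(\mathbf f;\rho)\le2+\log(1+k)+8\alpha\rho<\log k+4.$$

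**Part 2.** We have $\Pr(T_Y>8)\le e^{-4}$ and $\Pr(\sum_{i\ne Y}e^{-T_i}>40k)\le1/40$. So the threshold $e^{-8}/(41k)$ accepts at least 95% of the ID data.

At distance $r$ from zero, every softmax probability is at most $e^{2r}/C$. Acceptance therefore requires $2r\ge\log(C/k)-12$. Every distribution in the ball has $\mathbb Er\le\rho$, and Markov's inequality gives the claim.

**Part 3.** Fix a 1-Lipschitz extractor. For $\mathbf t\in\mathbb R^C$, let $\bar{\mathbf e}(\mathbf t)$ be its average over the fibre of $\mathbf t$. Adding $u$ to the coordinate $x_\sigma$ maps this fibre, with its measure, to the fibre of $\mathbf t+u\sigma$. By (3),
$$\|\bar{\mathbf e}(\mathbf t+u\sigma)-\bar{\mathbf e}(\mathbf t)\|_p\le|u|.$$
Since $\Sigma$ spans $\mathbb R^C$, the map $\bar{\mathbf e}$ is Lipschitz and so is differentiable almost everywhere. Lemma 8 gives
$$\Big(\sum_y\|\partial_y\bar{\mathbf e}\|_p^q\Big)^{1/q}\le\sqrt3\quad\text{almost everywhere}.\tag{4}$$

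Let $\mathbb E_0$ denote expectation under $\nu_0^{\otimes C}$. Put $\mathbf m=\mathbb E_0\bar{\mathbf e}$ and $\mathbf m_y=\mathbb E[\mathbf e(X)\mid Y=y]$. Let $F_0,F_1$ be the distribution functions of $\nu_0,\nu_1$. Integration by parts in coordinate $y$ gives
$$\mathbf m_y-\mathbf m=\mathbb E_0\big[\omega(T_y)\,\partial_y\bar{\mathbf e}(\mathbf T)\big],\qquad\omega=\frac{F_0-F_1}{\nu_0}.$$
Let $q'$ be conjugate to $q$. Since $|\omega(t)|\le1/\nu_0(t)\le2(C/k)e^{-t/2}$,
$$\mathbb E_0|\omega(T_y)|^{q'}\le\int_0^R\nu_0(t)^{1-q'}dt\le2(q-1)(2C/k)^{q'-1}.$$
Hölder's inequality and (4) yield
$$\frac1C\sum_y\|\mathbf m_y-\mathbf m\|_p\le\sqrt3\,C^{-1/q}\,(2(q-1))^{1/q'}(2C/k)^{1/q}<4qk^{-1/q}.$$
The assumption on $\rho'$ says that $\alpha\rho'\ge4qk^{-1/q}$. Lemma 7 completes the proof. ∎

### C.4 Proof of Theorem 3

Let $s=\lceil10C/B\rceil$ and $\delta=s/C$. Since $44\le B\le C$,
$$10(K-1)\log C\le\frac{10}B\le\delta\le\frac{11}B\le\frac14.$$
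For every $s$-subset $F\subset[C]$, create two points $x_F^{\rm I}$ and $x_F^{\rm A}$ at distance 1. All other distances between distinct points equal $3/\delta$. For uniform $F$, the ID input is $x^{\rm I}_F$, with label uniform on $F^c$. The auxiliary input is $x^{\rm A}_F$. Take $\alpha=1$ and $\rho=1/25$.

**Input space.** Put $\mathbf f(x_F^{\rm A})=0$ and $\mathbf f(x_F^{\rm I})=-2\cdot\mathbf 1_F$. Let
$$\Delta=-\log\big(1-\delta(1-e^{-2})\big)\ge0.86\,\delta.$$
The nominal ID loss is $\log C-\Delta$, and the nominal outlier loss is zero.

Moving an ID example to an auxiliary point adds $\Delta$ to its loss and costs at least 1. Moving it to another ID point adds at most 2 and costs $3/\delta$. So the ID loss grows by at most $\Delta$ per unit of cost. The outlier loss at every ID point is $2\delta-\Delta$, so it grows by at most that much per unit of cost. Hence
$$V_{\rm in}(\rho)\le\log C-\Delta+2\delta\rho\le\log C-0.78\,\delta.$$
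Since $(K-1)\log C\le\delta/10$,
$$KV_{\rm in}(\rho)\le\log C-0.68\,\delta.\tag{5}$$

**Embedding space.** Fix a model and a set $F$. Let $\mathbf z^{\rm I},\mathbf z^{\rm A}$ be the logits at its two points. Write $\mathbf u_G$ for the uniform probability vector on $G$. Put $\mathbf u=\mathbf u_{[C]}$, $\boldsymbol\mu=(\mathbf u+\mathbf u_{F^c})/2$, and $\eta=\delta/(2(1-\delta))\le2\delta/3$.

Apply the Gibbs inequality $\operatorname{lse}(\mathbf z)\ge\langle\boldsymbol\mu,\mathbf z\rangle+H(\boldsymbol\mu)$ at both points, where $H$ is entropy. This gives
$$\mathbb E_{y\sim\mathbf u_{F^c}}\ell(\mathbf z^{\rm I},y)+\ell_{\rm OE}(\mathbf z^{\rm A})\ge2H(\boldsymbol\mu)-\log C+\tfrac12\langle\mathbf u-\mathbf u_{F^c},\mathbf z^{\rm I}-\mathbf z^{\rm A}\rangle.$$
Here $\log C-H(\boldsymbol\mu)\le\chi^2(\boldsymbol\mu\|\mathbf u)=\eta/2$ and $\frac12(\mathbf u-\mathbf u_{F^c})=\eta(\mathbf u_F-\mathbf u)$. The two embeddings are at distance at most 1. So the right side is at least
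$$\log C-\eta-\eta\,\|\mathbf w_F\|_{p'},\qquad\mathbf w_F=\frac1s\sum_{y\in F}\mathbf w_y.$$

Suppose $\mathbb E_F\|\mathbf w_F\|_{p'}\le\kappa P$ for all centered heads. Then Lemma 1 gives $V_p(\rho')\ge\log C-2\delta/3$ whenever $\rho'\ge2\delta\kappa/3$. Comparison with (5) yields
$$\Lambda_p(C,K)\ge\frac3{50\,\delta\kappa}.$$
The triangle inequality allows $\kappa=1$, which gives the first claim. Neither this argument nor Lemma 1 uses any property of the norm.

For $p\ge2$, consider the operator sending $g:[C]\to\mathbb C$ to the function $F\mapsto\langle\mathbf u_F-\mathbf u,g\rangle$, with uniform measures on both sides. Its $L_1$ norm is at most 2. Its $L_2$ norm is at most $s^{-1/2}$, by the variance formula for sampling without replacement. By Riesz–Thorin interpolation, its $L_{p'}$ norm is at most $2s^{-1/p}$.

Apply this to each coordinate of the weights and sum the $p'$-th powers. We obtain $\kappa=2s^{-1/p}$, and therefore
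$$\Lambda_p(C,K)\gtrsim C/s^{1-1/p}\gtrsim C^{1/p}B^{1-1/p}.\qquad∎$$

### C.5 Proof of Theorem 4

We use two published results.

- **Tree retractions** (Englert et al., 2010, Corollary 2.4). Let $T$ be a set of at most $N$ points in a finite metric space $U$. There are a random tree $\mathcal H$ on $T$, with edge lengths $c$, and a random map $g:U\to T$ fixing $T$, such that $\mathbb E\,d_{\mathcal H}(g(x),g(x'))\le A\,c(x,x')$ for all $x,x'\in U$. Here $A\lesssim\log N$ depends only on $N$.
- **Ramanujan graphs** (Marcus et al., 2015, Theorem 1.1). For every $k\ge3$ and every even number of vertices, there is a $k$-regular bipartite multigraph whose nontrivial eigenvalues have absolute value at most $2\sqrt{k-1}$.

**Upper bound.** Fix $\mathbf f$ and $\varepsilon$. Lemmas 2 and 4 give logits $\mathbf z$ with losses at most $K_0\phi_y$ and $\psi$, which are $125\gamma$-Lipschitz into $\ell_\infty$. Let $T$ be the set of data inputs. Fix a root $t_0\in T$ and a finite set $U$ with $T\subseteq U\subseteq\mathcal X$.

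Index the embedding coordinates by ordered pairs of distinct points of $T$. Let $\mathbf e_{\mathcal H}(t)$ have entry $c(u,v)$ for each directed edge $(u,v)$ on the tree path from $t_0$ to $t$, and zero elsewhere. This embeds the tree isometrically in $\ell_1$. Hence $\mathbf e(x)=A^{-1}\mathbb E\,\mathbf e_{\mathcal H}(g(x))$ is 1-Lipschitz on $U$.

Give the head the bias $\mathbf z(t_0)$ and the columns $A(\mathbf z(v)-\mathbf z(u))/c(u,v)$. Telescoping shows that $\mathbf h(\mathbf e(t))=\mathbf z(t)$ on $T$. Also $P\le250A\gamma$.

The width and the head do not depend on $U$, and $\mathbf e(t_0)=0$. Take increasing finite sets with dense union, pass to a diagonal subsequence, and extend by continuity. This gives such an extractor on all of $\mathcal X$. As in C.2, Lemma 1 shows that $\Lambda=\max\{1,250A/K\}$ suffices.

**Lower bound for $\ell_1$.** We may assume $\log C\ge2K$, since the price is at least 1. Take a 3-regular Ramanujan graph on $[C]$ with its path metric. Let $X$ be uniform and $Y=X$. Add one auxiliary point at distance $C$ from all vertices.

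Put $f_y(x)=-2c(x,y)$ on the vertices, and $\mathbf f=0$ at the auxiliary point. This map is 2-Lipschitz into $\ell_\infty$. Its nominal ID loss is at most $\log\sum_{r\ge0}(3/e^2)^r<1$. For $\alpha\rho=(\log C)/(16K)$, we get
$$KV_{\rm in}(\rho)<K(1+8\alpha\rho)\le\log C.$$
Finite $\ell_1$ metrics are squared Euclidean metrics. So the spectral gap gives, for independent uniform vertices,
$$\mathbb E\|\mathbf e(X)-\mathbf e(X')\|_1\le(1-2\sqrt2/3)^{-1}<18.$$
Lemma 7 applies with $\mathbf m=\mathbb E\,\mathbf e(X)$ and $\beta=18$. The price is at least $(\log C)/(288K)$.

**Lower bound for $\ell_2$.** Put $k=\lfloor e^{-2}C^{1/K}\rfloor$. The claim is trivial unless $k\ge3$. Take $C$ ID inputs and one auxiliary input, all at mutual distance 1. Let $(X,Y)$ be a uniform edge of a $k$-regular Ramanujan graph between the ID inputs and the labels.

Put $f_y(x)=\log C$ if $x$ is adjacent to $y$, and $f_y(x)=0$ otherwise. For $\alpha\rho=1/(4\log C)$,
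$$V_{\rm in}(\rho)\le\log(k+1)+1<(\log C)/K.$$
With $\mathbf m=\mathbb E\,\mathbf e(X)$, the eigenvalue bound gives
$$\frac1C\sum_y\|\mathbf m_y-\mathbf m\|_2^2\le\frac4k\,\mathbb E\|\mathbf e(X)-\mathbf m\|_2^2\le\frac4k.$$
Lemma 7 applies with $\beta=2/\sqrt k$. The price is at least $\sqrt k/(8\log C)$. ∎

## Appendix D. Necessary Lemmas

**Lemma 2 (Majorants).** *For continuous $\mathbf f$ and $\varepsilon>0$, there are $\gamma>0$ and $\gamma$-Lipschitz functions $\phi_y\ge\ell(\mathbf f(\cdot),y)$ and $\psi\ge\ell_{\rm OE}(\mathbf f(\cdot))$ such that*
$$\mathbb E_{D_{\rm I}}\phi_y(x)+\alpha\,\mathbb E_{D_{\rm A}}\psi+\alpha\rho\gamma\le R_{\rm in}(\mathbf f;\rho)+\varepsilon.$$

*Proof.* This is standard transport duality (Blanchet and Murthy, 2019). The laws of $(X,Y,X')$ with $(X,Y)\sim D_{\rm I}$ form a convex, weakly compact set. By the minimax theorem, the ID supremum equals
$$\inf_{\gamma_1>0}\big\{\alpha\rho\gamma_1+\mathbb E\phi_y(x)\big\},\qquad\phi_y(x)=\max_{x'}\big\{\ell(\mathbf f(x'),y)-\gamma_1c(x,x')\big\}.$$
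Each $\phi_y$ is a $\gamma_1$-Lipschitz majorant. Treat the outlier term in the same way, with multiplier $\gamma_2$. Choose nearly optimal multipliers and put $\gamma=\gamma_1+\gamma_2$. ∎

**Lemma 3 (Filling).** *Let $\boldsymbol\pi$ be a positive probability vector, $K\ge1$, and $\mathbf a\le K\log\boldsymbol\pi$ coordinatewise. Then $\ell_{\rm OE}(\operatorname{Fill}(\mathbf a))\le\ell_{\rm OE}(\log\boldsymbol\pi)$, and at most $1+(C-1)^{1/K}$ coordinates are active.*

*Proof.* Let $\theta=e^{\tau(\mathbf a)}$ and $\tilde\pi_y=\max\{e^{a_y},\theta\}$. Active coordinates satisfy $\pi_y\ge\tilde\pi_y>\theta$, and floored ones satisfy $\tilde\pi_y=\theta$. Hence
$$\sum_y\log\frac{\pi_y}{\tilde\pi_y}\le\sum_y\frac{\pi_y-\tilde\pi_y}{\tilde\pi_y}\le\sum_y\frac{\pi_y-\tilde\pi_y}\theta=0,$$
which is the first claim.

Suppose $j\ge1$ coordinates are active. Their probabilities exceed $\theta^{1/K}$ and sum to at most 1. Put $v=(j-1)\theta^{1/K}\in[0,1]$. By convexity, the sum of their $K$-th powers is at most $(j-1)\theta+(1-v)^K$. Therefore
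$$1=\sum_y\tilde\pi_y\le(C-1)\theta+(1-v)^K\le(C-1)\theta+1-v^K.$$
This gives $(j-1)^K\le C-1$. ∎

**Lemma 4 (Lipschitz Floor).** *Let $1\le K\le K_0$, and let $\phi_y,\psi$ be $\gamma$-Lipschitz majorants as in Lemma 2. There is $\mathbf z:\mathcal X\to\mathbb R^C$ with $\ell(\mathbf z(x),y)\le K\phi_y(x)$ and $\ell_{\rm OE}(\mathbf z(x))\le\psi(x)$, such that for every $r\in[1,\infty]$,*
$$\|\mathbf z(x)-\mathbf z(x')\|_r\le50K\gamma\,C^{1/r}B^{1-1/r}\,c(x,x').$$

*Proof.* Put $a_y(x)=-K\phi_y(x)$ and $\tau(x)=\tau(\mathbf a(x))$. Lemma 3 applies with $\boldsymbol\pi=\operatorname{softmax}\mathbf f(x)$. So at every $x$, the number of floored coordinates is at least
$$s=\max\{1,\ C-1-(C-1)^{1/K}\}.$$
Write $u=(K-1)\log C\in[0,1]$. Since $K\le2.5$,
$$s\ge\tfrac12(C-C^{1/K})=\tfrac C2(1-e^{-u/K})\ge Cu/10.$$
Together with $s\ge1$, this gives $C/s\le10B$.

**Construction.** Define
$$G(\mathbf a,t)=\sum_y\max\{a_y,t\}+st,\qquad g(x)=\min_{x'}\big\{G(\mathbf a(x'),\tau(x'))+(K+2)C\gamma\,c(x,x')\big\}.$$
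The minimum is attained because $\tau$ is continuous by (1). The function $G(\mathbf a,\cdot)$ is an increasing bijection of $\mathbb R$. Let $t(x)$ solve $G(\mathbf a(x),t)=g(x)$, and put $z_y(x)=\max\{a_y(x),t(x)\}$.

**ID loss.** Taking $x'=x$ shows that $t(x)\le\tau(x)$. Hence $\operatorname{lse}(\mathbf z(x))\le0$, and $\ell(\mathbf z(x),y)\le-a_y(x)=K\phi_y(x)$.

**Outlier loss.** Let $x'$ attain the minimum. Put $\xi=\gamma c(x,x')$, $v=t(x)-\tau(x')$, and
$$\Delta=\sum_y\big(z_y(x)-\operatorname{Fill}(\mathbf a(x'))_y\big).$$
By construction, $\Delta=(K+2)C\xi-sv$. If $v\le0$, this gives $\Delta\ge C\xi$.

If $v>0$, each coordinate floored at $x'$ contributes at least $v$ to $\Delta$. Every other coordinate contributes at least $-K\xi$. So $\Delta\ge sv-KC\xi$. Adding this to the identity again gives $\Delta\ge C\xi$. By Lemma 3,
$$\ell_{\rm OE}(\mathbf z(x))\le-\frac1C\sum_yz_y(x)-\log C\le\ell_{\rm OE}(\operatorname{Fill}(\mathbf a(x')))-\xi\le\psi(x')-\xi\le\psi(x).$$

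**Lipschitz constant.** The map $(\mathbf a,g)\mapsto\mathbf z$ is continuous and piecewise linear on $\mathbb R^{C+1}$. On a piece where $j$ coordinates equal $t$, we have $(j+s)|dt|\le|dg|+C\|d\mathbf a\|_\infty$. Since $j^{1/r}/(j+s)\le s^{1/r-1}$,
$$\|d\mathbf z\|_r\le C^{1/r}\|d\mathbf a\|_\infty+s^{1/r-1}\big(|dg|+C\|d\mathbf a\|_\infty\big).$$
Integrating along segments gives the same bound for finite differences. Now $\mathbf a$ is $K\gamma$-Lipschitz into $\ell_\infty$, and $g$ is $(K+2)C\gamma$-Lipschitz. So the Lipschitz constant of $\mathbf z$ is at most
$$(3K+2)\gamma\,C^{1/r}(C/s)^{1-1/r}\le50K\gamma\,C^{1/r}B^{1-1/r}.\qquad∎$$

**Lemma 5 (Sparsification).** *For $K>1$, we have $\ell(S_K\mathbf z,y)\le K\ell(\mathbf z,y)$ and $\ell_{\rm OE}(S_K\mathbf z)\le\ell_{\rm OE}(\mathbf z)$. For every $r\in[1,\infty]$,*
$$\|S_K\mathbf z-S_K\mathbf z'\|_r\le2K(2C^{1/K})^{1/r}\|\mathbf z-\mathbf z'\|_\infty.$$

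*Proof.* Let $\boldsymbol\pi=\operatorname{softmax}\mathbf z$. The vector $S_K\mathbf z$ differs from $\operatorname{Fill}(K\log\boldsymbol\pi)$ by a constant. The loss bounds therefore follow from (1) and Lemma 3.

Move $\mathbf z$ along a segment, and denote derivatives by dots. By (1), $\tau$ is Lipschitz along it. At almost every time, $\tau$ and all coordinates of $S_K\mathbf z$ are differentiable. At such a time, floored coordinates of $S_K\mathbf z$ have derivative zero, because they are at their minimum value.

Let $\lambda_y$ be the derivative of $\log\pi_y$, and let $m=1-\sum_{\rm active}\pi_y^K>0$. Differentiate the normalization of $\operatorname{Fill}$ and use $\sum_y\pi_y\lambda_y=0$:
$$\frac{m\dot\tau}K=-\sum_{\rm active}\pi_y^K\lambda_y=\sum_{\rm active}(\pi_y-\pi_y^K)\lambda_y+\sum_{\rm floored}\pi_y\lambda_y.$$
The coefficients on the right are nonnegative and sum to $m$. So $\dot\tau/K$ is a convex combination of the $\lambda_y$.

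Since $\lambda_y-\lambda_{y'}=\dot z_y-\dot z_{y'}$, each active coordinate has speed $|K\lambda_y-\dot\tau|\le2K\|\dot{\mathbf z}\|_\infty$. By Lemma 3, at most $2C^{1/K}$ coordinates are active. Integration along the segment finishes the proof. ∎

**Lemma 6 (Realization).** *If $\mathbf z:\mathcal X\to\ell_q^C$ is $L$-Lipschitz with $L>0$, then $\mathbf z=\mathbf h\circ\mathbf e$ for an $\ell_p$ model with $P(\mathbf h)\le4L$.*

*Proof.* For $p\ge2$, take $\mathbf e=\mathbf z/L$ and $\mathbf h(\mathbf v)=L\mathbf v$.

For $p<2$, there is a linear map $J:\mathbb R^C\to\ell_p^d$ with $d=O(C)$ and $\frac12\|\mathbf v\|_2\le\|J\mathbf v\|_p\le\|\mathbf v\|_2$ (Figiel et al., 1977). Take $\mathbf e=J\mathbf z/L$. By Hahn–Banach, each functional $J\mathbf v\mapsto Lv_y$ extends to a weight vector of dual norm at most $2L$. Centering costs at most a factor 2. ∎

**Lemma 7 (Collapse Criterion).** *Suppose $Y$ is uniform, and write $\mathbf m_y=\mathbb E[\mathbf e(X)\mid Y=y]$. Suppose every 1-Lipschitz extractor admits $\mathbf m$ with $\frac1C\sum_y\|\mathbf m_y-\mathbf m\|_p\le\beta$. Then $V_p(\rho')=\log C$ for $\alpha\rho'\ge\beta$. If $\alpha\rho'>\beta$, every minimizer predicts the uniform distribution everywhere.*

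*Proof.* Centered logits satisfy $\operatorname{lse}(\mathbf z)\ge\log C$. So the ID loss is at least
$$\log C-\frac1C\sum_y\langle\mathbf w_y,\mathbf m_y-\mathbf m\rangle\ge\log C-\beta P.$$
Lemma 1 gives $R_p\ge\log C+(\alpha\rho'-\beta)P$, and the zero head attains $\log C$. If $\alpha\rho'>\beta$, a minimizer has $P=0$ and hence constant predictions. The only optimal constant prediction is uniform. ∎

**Lemma 8 (Sign Sums).** *Let $p<\infty$, and let $\sigma$ have unbiased, 4-wise independent sign coordinates. If $\|\sum_i\sigma_i\mathbf v_i\|_p\le1$ always, then $(\sum_i\|\mathbf v_i\|_p^q)^{1/q}\le\sqrt3$.*

*Proof.* For $Z=\sum_i\sigma_ia_i$, we have $\mathbb EZ^2=\|\mathbf a\|_2^2$ and $\mathbb EZ^4\le3\|\mathbf a\|_2^4$. Hölder's inequality gives $(\mathbb E|Z|^p)^{1/p}\ge\mathbb E|Z|\ge\|\mathbf a\|_2/\sqrt3$. Applying this in each coordinate $j$ yields
$$\Big(\sum_j\Big(\sum_iv_{ij}^2\Big)^{p/2}\Big)^{1/p}\le\sqrt3.$$
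The left side is at least $(\sum_i\|\mathbf v_i\|_p^q)^{1/q}$. For $p\ge2$ this follows from $\|\cdot\|_2\ge\|\cdot\|_p$, and for $p\le2$ from Minkowski's inequality. ∎

## Appendix E. Further Discussions

**The Role of the Outlier Loss.** If only the ID loss had to be preserved, the logits $z_y=-\phi_y$ would suffice. Lemma 6 would then give a price of $O(C^{1/q})$ already at $K=1$. The factor $B^{1-1/q}$ in Theorem 1 is therefore due to outlier exposure.

**Limitations.** For $p<2$ and $1<K<K_0$, our bounds do not meet in general. The price there lies between the orders $\max\{\sqrt C,B\}$ and $\sqrt{CB}$.

The results concern worst-case instances and the exact supremum over the whole embedding space. The implementation of Wang et al. (2023) takes finitely many ascent steps, clips the dual variable, and does not normalize the extractor. Theorem 2 is consistent with the failures they report at large radii, but it does not establish their cause. Our constants are not optimized, and we report no experiments.
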